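# The Message Cost of Parking in Memory-Constrained Remapping

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pınar and Hendrickson showed that data of volume $T$ can be redistributed among processors with total free memory $M\le T$ in $O(T/M)$ phases. Their schedules keep only $O(M)$ data *parked*, that is, between its first move and its last. We determine what this restriction costs in messages. Let $m$ be the number of processors plus the number of requested transfers, and let $L=T/M$.

First, for $L$ up to order $m^{3/2}$, we construct requests on which every schedule with $O(M)$ parked data sends $\Omega(mL^{1/3}/\log L)$ messages, however many phases it takes. On some of them the bound is $\Omega(m^{4/3}/\log m)$, although a schedule that parks more needs only $O(m)$ messages and $O(L)$ phases.

Next, we show that the exponent $1/3$ is exact. If $M$ is at least a suitable constant times $m$, then for any fixed $\varepsilon>0$ there is a schedule with at most $M$ parked data and $O(m^{\varepsilon}(mL^{1/3}+L))$ messages. This schedule does not attempt to minimize phases.

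## 1. INTRODUCTION

A parallel program that rebalances its workload may have too little memory to receive all its new data at once. Pınar and Hendrickson [6, 7] proposed moving the data in phases and parking some of it temporarily on other processors. Their schedules use nearly the minimum number of phases. However, a transfer that would be a single message with ample memory may be broken into many, each with its own start-up cost. We ask how much of this fragmentation can be avoided.

We use the model of [6]. There are $P$ processors, and processor $i$ must transfer $T_{ij}$ units of data to processor $j$. The final distribution is assumed to fit in memory. In a phase, a processor sends data it held at the start of the phase, and receives no more than the memory it then had free. Data may pass through any processors, but is neither copied nor encoded.

Let $T=\sum T_{ij}$, let $M\le T$ be the total free memory, and put
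$$L=T/M,\qquad m=P+|\{(i,j):T_{ij}>0\}|.$$
A *message* is all the data sent from one processor to another in one phase. At least $L$ phases, and hence $L$ messages, are always needed.

A unit of data is *parked* from its first move until its last. Let $Q$ be the largest volume parked between two phases. Both schedules of [6] have $Q=O(M)$:

- The 3/2-approximation algorithm parks data on a processor only up to the amount of memory that will be free there at the end. So $Q\le M$, however its unspecified choices are made.
- The continuous schedule moves all data directly, except for data moved in one preprocessing and one postprocessing phase. So $Q\le 2M$.

The continuous schedule sends a share of every transfer in each of $\lceil L\rceil$ phases, for $O(mL)$ messages in all.

In §2 we construct requests on which every schedule with $Q=O(M)$ sends $\Omega(mL^{1/3}/\log L)$ messages. The later sections assume $M\ge Cm$ for an absolute constant $C$, which amounts to a constant number of free bytes per processor and transfer. In §3 we reduce remapping to a problem on circulations, and show that $O(m\log m+L)$ messages suffice if $Q$ is unrestricted. In §4 we prove a decomposition lemma. In §5 we use it to match the lower bound within a factor $O(m^\varepsilon)$, with $Q\le M$.

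Earlier work on redistribution in limited memory includes practical algorithms [3, 9], a method based on sorting [11], and bounds on the number of rounds in storage migration [2]. Bruck et al. [1] trade messages against volume in regular all-to-all exchange. Shibata [8] studies scratch space and the number of copies when intervals are relocated within one array, and his bands of parallel paths resemble our strips. We know of no earlier bounds of the kind proved here. Three of our tools are borrowed: the partition argument of Hong and Kung [4], random sampling to hit long paths [10], and a random process akin to the linear systems of Liggett and Spitzer [5].

## 2. A LOWER BOUND

Our request consists of long, heavy chains joined by light transfers. Advancing a chain takes many messages, so one would like to advance it by a large amount each time. This requires many of its neighbors to advance at about the same time, which a sparse pattern of connections prevents.

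Fix integers $K\ge2$ and $s,q\ge1$, and let $n=sK$.

**LEMMA 2.1.** *There is a directed multigraph $H$ on $n$ vertices, the union of $K$ permutations, in which any $s$ vertices span at most $6s\log_2K$ arcs.*

PROOF. Choose the permutations independently and uniformly, and let $t=\lceil 6s\log_2K\rceil$. A fixed set of $s$ vertices has $sK$ outgoing arcs. Any $t$ of them all end in the set with probability at most $K^{-t}$. So the set spans $t$ or more arcs with probability at most
$$\binom{sK}{t}K^{-t}\le (es/t)^t\le 2^{-t}\le K^{-6s}.$$
There are at most $(eK)^s\le K^{3s}$ such sets. □

We build the request from $H$ as follows.

- Each vertex $x$ becomes a *chain* of processors $x_0,\dots,x_K$. Each has capacity $Kq$ and is full.
- For $1\le j\le K$, processor $x_{j-1}$ transfers $Kq$ units to $x_j$.
- For each arc $(x,y)$, processor $x_K$ transfers $q$ units to $y_0$. We call this *cross data*.
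- One spare processor has $M=sq$ units of free memory.

The request is feasible, with $m=\Theta(sK^2)$ and $L=K^2(K+1)$. Up to constant factors, this realizes every pair $(m,L)$ with $L\le m^{3/2}$. By increasing $q$ we can make $M/m$ as large as we like.

**THEOREM 2.2.** *Every schedule for this request that parks at most $Q$ data sends at least*
$$\frac{sK^3}{12\log_2K+16+8Q/M}$$
*messages. For $Q=O(M)$ this is $\Omega(mL^{1/3}/\log L)$.*

PROOF. Deliver the $N$ messages one at a time, phase by phase. No memory overflows, and at most $Q+M$ data is parked at any moment.

Let $f(e)$ be the volume of transfer $e$ that has made its last move. Let $\partial f(v)$ be the inflow of $f$ at processor $v$ minus its outflow. If all parked data were returned to its origin, the load of $v$ would be its initial load plus $\partial f(v)$. Returning it changes the load vector by at most $2(Q+M)$ in the $\ell_1$ norm. The actual load vector is within $2M$ of the initial one. Hence, at all times,
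$$\|\partial f\|_1\le 4M+2Q.$$

Divide the messages into consecutive blocks of $sK$, the last possibly shorter. Let $\Delta\ge0$ be the increase of $f$ during one block, so that $\|\partial\Delta\|_1\le 8M+4Q$. Call chain $x$ *busy* if each of $x_1,\dots,x_K$ receives a message in the block. At most $s$ chains are busy. By Lemma 2.1, the cross data between busy chains has volume at most $6M\log_2K$.

If $x$ is not busy, then $\Delta(x_{j-1},x_j)=0$ for some $j$. The sum of $\partial\Delta$ over $x_0,\dots,x_{j-1}$ is then the cross data delivered to the chain during the block. The sum over $x_j,\dots,x_K$ is minus the cross data delivered from it. So the cross data delivered to or from chains that are not busy totals at most $\|\partial\Delta\|_1$.

The cross data has total volume $nKq=K^2M$. The number of blocks is therefore at least $K^2/(6\log_2K+8+4Q/M)$. Every chain processor receives a message, so $N\ge sK$, and there are at most $2N/(sK)$ blocks. The bound follows. □

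The proof does not use integrality, so it also covers the continuous relaxation of [6]. The obstacle disappears if more data may be parked.

**COROLLARY 2.3.** *For $s=K$, every schedule with $Q=O(M)$ sends $\Omega(m^{4/3}/\log m)$ messages. Yet some schedule uses only $O(m)$ messages and $O(L)$ phases.*

PROOF. Both $m$ and $L$ are $\Theta(K^3)$, which gives the first claim.

For the second, treat each chain in turn. Send the contents of $x_K$ to the spare processor, shift the chain with $K$ messages, and send the saved data to $x_0$. All remaining work consists of $K$ permutations of $q$-unit items among the processors $x_0$. Each takes at most $2n$ messages, by rotating its cycles through the spare processor. Give each of these $O(nK)$ messages its own phase. □

## 3. REDUCTION TO CIRCULATIONS

A *circulation* is a vector $W\ge0$ on the edges of a directed multigraph with $\partial W=0$. Its *volume* is $|W|=\sum_e W_e$. A *plan* for $W$ takes a vector $f$ from $0$ to $W$ in *steps*, each of which increases one coordinate by a real amount. The *excess* of $f$ is $\sum_v\max(0,\partial f(v))$. The excess of a plan is the largest excess it reaches.

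**LEMMA 3.1.** *There is a constant $C$ such that every request with $T\ge M\ge Cm$ has an associated circulation $W$ with the following properties. It has $O(m)$ vertices and edges, and $|W|\le2T$. Any plan for it with $N$ steps and excess at most $M/12$ yields a schedule with $Q\le M$ and $O(N+m+L)$ messages.*

PROOF. View memory as unit slots, and ignore the slots of data that need not move. Let $B=\lfloor M/3\rfloor$. The processors that send at least $T/(2P)$ units each send at least $T/2$ together. So we can choose $B$ slots holding outgoing data on $p\le 2PB/T+1$ processors. These slots form the *buffer*.

Obtain an arrangement $X$ from the initial one by moving the contents of the buffer into free slots. Obtain $X'$ from a final arrangement in the same way, using free slots outside the buffer. In both, fill the other free slots outside the buffer with imaginary data. The schedule will go to $X$, then to $X'$, and then to the final arrangement.

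Make these choices by taking transfers and processors in order, so that they cause only $O(P)$ splits of transfers. Match the imaginary data in the same way. Then the first and last parts of the schedule take $O(m)$ messages. The transfers from $X$ to $X'$ form an integral circulation $W$ with $O(m)$ edges and volume at most $T+M$.

Given the plan, round every intermediate $f$ down. This adds $O(m)$ to the excess, which stays at most $B/2$ if $C$ is large. Split the steps into chunks of at most $h=\lceil B/(2p)\rceil$ units. By convexity the excess bound still holds. The number of chunks is at most $N+|W|/h=O(N+m+L)$.

To perform a chunk on edge $(u,v)$, send it to a processor with $h$ empty buffer slots, and address it to $v$. Then let $u$ and $v$ fetch data addressed to them, chunk by chunk, while they have room outside the buffer.

After this, any processor with data waiting has no room. So the buffer holds exactly the excess, which is at most $B/2$, and some processor again has $h$ empty buffer slots. Each fetch either finishes a chunk or fills a processor, so the messages number at most four times the chunks.

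Give each message its own phase, and omit imaginary data and moves within a processor. Parked data either lies in the buffer or was displaced in forming $X$ or $X'$. Hence $Q\le3B\le M$. □

The same buffer gives a simple bound when parking is unrestricted.

**THEOREM 3.2.** *If $T\ge M\ge Cm$ and $Q$ is unrestricted, then $O(m\log m+L)$ messages suffice.*

PROOF. In the circulation above, take a non-isolated vertex $v$ of minimum degree. Take edges $(u,v)$ and $(v,w)$, and let $a$ be the smaller of their weights. Swap $a$ units of their data between $u$ and $v$ through the buffer, using $3\lceil a/h\rceil$ messages.

This delivers $a$ units, removes an edge at $v$, and creates an edge $(u,w)$, which is dropped if $u=w$. Repeat until $v$ is isolated. The number of edges never grows, so with $k$ non-isolated vertices this takes $O(m/k)$ swaps. In all there are $O(m\log m)$ swaps, and their amounts $a$ sum to at most $|W|$. □

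## 4. DECOMPOSING A CIRCULATION

We now show that every circulation resembles the example of §2. Apart from closed walks, which are easy to handle, it consists of *routes*, which play the role of the chains, and light *bridges* between them.

Fix $0<\delta\le1$ and let $m$ be sufficiently large. Let $W$ have at most $m$ vertices and at most $m$ edges, and scale it so that $|W|=m$. Let $g$ be an integer with $2\le g\le2\sqrt m$, and let $J=\lceil c\ln m\rceil$ for a large constant $c$. The notation $\tilde O$ hides powers of $\log m$ that may depend on $\delta$.

### 4.1 Strips

A *strip* of height $h$ is a finite list of *bricks*. A brick is an edge together with a half-open subinterval of $[0,h)$, whose length is the height of the brick. For each *level* $y\in[0,h)$, the bricks containing $y$ must form a walk when read in order.

The *size* of a strip is its number of bricks. Its *area* is the sum of their heights, and its *depth* is the length of its longest walk. Strips can be stacked. Strips of equal height can be joined end to end if their walks fit together. Neither operation changes the total size. Cutting a strip at one level increases the total size by at most its depth.

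To *run* a strip, take one step per brick, in order, increasing the brick's edge by its height. Every level then advances along its walk.

For bookkeeping we add loops to the graph, called *entry ports* and *exit ports*. Each port $v$ has an integer *length* $d_v$. Bricks on ports count toward size, area and depth, but move no data.

**LEMMA 4.1.** *Suppose $\nu$ weighted items each have a first and a last label from a set of size $z$. They can be split into at most $\nu+2gz$ portions and distributed among $g$ classes, so that each class gets exactly $1/g$ of the weight with any given first label, and likewise for last labels.*

PROOF. Suppose $j$ classes remain to be filled, and the remaining weights are $w$. The vectors $0\le x\le w$ satisfying the $2z$ required equations form a polytope containing $w/j$. Give the next class a vertex of this polytope. At most $2z$ of its coordinates lie strictly between their bounds, so at most $2z$ items are split. □

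### 4.2 Routes and Bridges

**LEMMA 4.2.** *There are ports, and a collection of strips consisting of closed strips, bridges and routes $\Phi_1,\dots,\Phi_g$, with the following properties.*

1. *The bricks on each original edge $e$ have total height $W_e$. The total size is $S=\tilde O(gm^{1+\delta})$, and the total area is $\tilde O(m)$.*
2. *Every walk of a closed strip is closed. Closed strips and bridges use only original edges.*
3. *A bridge leads from the vertex of an exit port $u$ to the vertex of an entry port $v$, and has depth at most $d_u=d_v$. There is at most one bridge per pair. Write $h_{uv}$ for its height, $\alpha_v=\sum_uh_{uv}$ and $\pi_u=\sum_vh_{uv}$. Then $h_{uv}\le\alpha_v/(gJ)$.*
4. *Every walk of $\Phi_k$ begins with $d_v$ turns around an entry port $v$ and ends with $d_u$ turns around an exit port $u$. The levels beginning at $v$ have measure $\alpha_v/g$, and those ending at $u$ have measure $\pi_u/g$.*
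5. *There are $O(m\log m/g)$ ports, and their lengths sum to $\tilde O(m)$.*

PROOF. Let $w_x$ be the flow of $W$ through vertex $x$. For a vertex set $Z$, let $\|Z\|=\sum_{x\in Z}(1+w_x)$. We maintain a set $Z$ of *hubs* and the following strips, all of depth at most $d$:

- *links*, each leading from one hub to one hub;
- for each hub $x$ and each $k\le g$, a strip $I(x,k)$ of height $a_x^-/g$ whose walks lead from entry ports to $x$;
- likewise a strip $O(x,k)$ of height $a_x^+/g$ whose walks lead from $x$ to exit ports.

The links entering $x$ have total height $w_x-a_x^-$, and those leaving it have total height $w_x-a_x^+$. Initially every vertex is a hub, every edge is a link with one brick, $a^\pm=0$, $d=1$ and $\|Z\|\le2m$. We use two operations. In each, $\nu$ denotes the number of links beforehand.

*Thinning.* Stack links that have the same ordered pair of ends. Consider each hub $x$ with at least $gJ$ incoming links, and let $\tau$ be the $gJ$-th largest of their heights. From each incoming link, of height $h$, cut a slice of height $\min(h,\tau)$ and make it a bridge. These slices have total height at least $gJ\tau$, which gives the inequality in property 3. Fewer than $gJ$ links now enter each hub.

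Give each hub a new entry port $v$ if new bridges enter it, and a new exit port $u$ if new bridges leave it. Both have length $d$. On each $I(x,k)$ stack a strip of height $\alpha_v/g$ made of $d$ bricks on the new entry port of $x$. Treat $O(x,k)$ likewise, with height $\pi_u/g$. The invariants are preserved. The size grows by $O(d(\nu+g|Z|))$, and the area by at most $2d\|Z\|$.

*Contraction by $\lambda$.* Regard the links as arcs weighted by height. Add a vertex $*$, with arcs $(*,x)$ of weight $a^-_x$ and $(x,*)$ of weight $a^+_x$ where these are positive. This is a circulation. Decompose it into at most $\nu+2|Z|$ weighted simple cycles.

Put each hub in a set $Z'$ independently with probability $\min(1,5\ln m/\lambda)$. In every use below, the cycles contain at most $m^4$ runs of $\lambda$ consecutive hubs. By a union bound and Markov's inequality, some choice of $Z'$ meets all these runs and has
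$$\|Z'\|\le (10\ln m/\lambda)\,\|Z\|.$$

Cut the cycles at $Z'\cup\{*\}$ into *segments*, counting an uncut cycle as one segment. Each has at most $\lambda$ arcs. By Carathéodory's theorem for cones, we can reweight the segments so that they still sum to the circulation, and no more segments than arcs have positive weight.

Slice each link among the segments that use it, and join the slices along each segment. Uncut cycles become closed strips. Segments from $Z'$ to $Z'$ become the new links.

Three kinds of segment remain: from $*$ to $Z'$, from $Z'$ to $*$, and from $*$ to $*$. Apply Lemma 4.1 to each kind, labeling a segment by its first and last hub. The portions in class $k$ that start with the arc $(*,x)$ have total height $a^-_x/g$. So we can slice $I(x,k)$ among them and attach the slices in front. Attach slices of $O(x,k)$ behind in the same way.

Stack the portions of the first two kinds to form the new strips $I(\cdot,k)$ and $O(\cdot,k)$. Their heights do not depend on $k$. Stack those of the third kind on $\Phi_k$. No segment passes through a vertex of $Z'$, so the invariants hold with $Z'$ and $\lambda d$ in place of $Z$ and $d$. At most $\nu+2|Z|$ links remain. The size grows by $O(\lambda d(\nu+g|Z|))$. If $a^\pm=0$, then at most $\nu$ links remain and the size grows by only $O(\lambda d\nu)$.

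*The construction.* First contract by $g$. This gives size $O(gm)$, at most $m$ links, and $\|Z\|=O(m\log m/g)$. Then alternately thin and contract by $\lceil m^\delta\rceil$. Each round divides $\|Z\|$ by at least $m^{\delta/2}$, so $Z$ is empty after $O(1/\delta)$ rounds.

Each contraction multiplies $d\|Z\|$ by $O(\log m)$, so $d\|Z\|=\tilde O(m)$ throughout. After a thinning, $\nu\le gJ|Z|$. Hence every operation adds $\tilde O(gm^{1+\delta})$ to the size, and properties 1 and 5 follow. When $Z$ is empty, every level ever placed in $I(\cdot,k)$ or $O(\cdot,k)$ has become part of $\Phi_k$, which gives property 4. □

## 5. A MATCHING UPPER BOUND

We let a small stock of excess travel over the bridges and one route. It disperses on the bridges, and the route gathers it up again. The main point is that the stock does not pile up anywhere.

### 5.1 A Random Process

Fix a route $\Phi_k$ and cut it at multiples of $1/g$ into *pieces*. There are at most $m+1$ pieces, since $\sum_v\alpha_v\le m$. For a piece $R$, let $\ell_R(v,u')$ be the measure of its levels leading from entry port $v$ to exit port $u'$. Put
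$$\rho_R(u,v,u')=g^2\,\frac{h_{uv}}{\alpha_v}\,\ell_R(v,u').$$
By property 4,
$$\sum_{R,u'}\rho_R(u,v,u')=gh_{uv},\qquad \sum_{R,u,v}\rho_R(u,v,u')=g\pi_{u'}.\tag{1}$$

Each exit port $u$ holds a *stock* $\xi_u$, initially 1. Define
$$y_v=\sum_u\frac{h_{uv}}{\alpha_v}\,\xi_u,\qquad Y=\max\Bigl(1,\ \max_v y_v/2\Bigr).$$
During the time interval $[0,1]$, each piece *fires* at rate $Y$. When $R$ fires, the amount $\rho_R(u,v,u')\,\xi_u/Y$ moves from $u$ through $v$ to $u'$, for all triples simultaneously.

By property 3, a firing removes at most a fraction $1/J$ of any stock. By the choice of $Y$, it moves at most $A=2g$ in total. The total stock is constant and is $O(m)$, so $Y=O(m)$.

**LEMMA 5.1.** *At any fixed time, $\mathbb E\,\xi_u=1$. Each of the events $y_v>2$ and $\xi_u>2gJ$ has probability at most $e^{-J/8}$.*

PROOF. Let $\rho(u,u')=\sum_{R,v}\rho_R(u,v,u')$. The factor $Y$ cancels in the drift, so $\mathbb E\,\xi$ follows the forward equation of the Markov chain with rates $\rho$. By (1), the rates into and out of $u$ both sum to $g\pi_u$. So $\mathbb E\,\xi_u$ remains 1.

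Fix a time $t_0$ and numbers $\beta_u\ge0$. Let $\theta(t)$ solve the backward equation
$$\dot\theta_u=-\sum_{u'}\rho(u,u')(\theta_{u'}-\theta_u),\qquad\theta_u(t_0)=e^{A\beta_u}.$$
On $[0,t_0]$ we have $\theta\ge1$, and $\sum_u\theta_u$ is constant.

Put $\Psi=\prod_u\theta_u^{\xi_u/A}$. A firing that moves amounts $x(u,u')$ multiplies $\Psi$ by $\prod(\theta_{u'}/\theta_u)^{x(u,u')/A}$. The exponents sum to at most 1. By the weighted AM–GM inequality, this factor is at most
$$1+\sum_{u,u'}\frac{x(u,u')}{A}\Bigl(\frac{\theta_{u'}}{\theta_u}-1\Bigr).$$
Hence the drift of $\Psi$ is at most
$$\Psi\sum_u\frac{\xi_u}{A\theta_u}\Bigl(\dot\theta_u+\sum_{u'}\rho(u,u')(\theta_{u'}-\theta_u)\Bigr)=0.$$
The stocks and rates are bounded, so $\Psi$ is a supermartingale. Therefore
$$\mathbb E\exp\Bigl(\sum_u\beta_u\xi_u(t_0)\Bigr)\le\prod_u\theta_u(0)^{1/A}\le\exp\Bigl(\sum_u\frac{e^{A\beta_u}-1}{A}\Bigr).$$

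Take $\beta_u=Jh_{uv}/(2\alpha_v)$, so that $A\beta_u\le1$. This gives $\mathbb E\,e^{Jy_v/2}\le e^{(e-1)J/2}$, and so $\Pr[y_v>2]\le e^{-(3-e)J/2}$. Taking instead a single nonzero $\beta_u=1/A$ gives $\Pr[\xi_u>AJ]\le e^{1-J}$. □

### 5.2 Constructing the Schedule

**LEMMA 5.2.** *There is a circulation $F\le W$ with a plan of excess at most $|W|/g^3$ whose number of steps $N$ satisfies*
$$N+m\le\tilde O(gm^{1+\delta})\,|F|/|W|.$$

PROOF. Suppose first that the closed strips have area at least $m/2$. Cut them at multiples of $m/g^3$ and run the slices one at a time. This takes at most $2S+g^3$ steps, and $g^3\le4gm$, so the lemma holds.

Otherwise choose $k$ uniformly at random and run the process. The total size $S_k$ of the pieces is at most twice the size of $\Phi_k$ plus $g$ times its area. So $\mathbb E\,S_k=\tilde O(m^{1+\delta})$.

*Volume.* Let one unit of stock represent volume $\varphi=1/(2g^2J^2)$. A firing of $R$ then uses each of its levels beginning at $v$ with multiplicity $\varphi g^2y_v/Y$. For now, spread the load of each bridge evenly over its levels.

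By (1) and Lemma 5.1, every level of every bridge and route is used with expected multiplicity $\varphi g$. Here the expectation includes the choice of $k$. So the volume $V$ moved over original edges has $\mathbb E\,V\ge\varphi gm/2$.

Call a run *good* if each piece fires at most $J$ times, and just before every firing all $y_v\le2$ and all $\xi_u\le2gJ$. The total firing rate is $O(m^2)$. By Lemma 5.1, the expected number of firings from states that violate these inequalities is $O(m^3e^{-J/8})$. In all other states $Y=1$, so the number of other firings of a piece is dominated by a Poisson variable of mean 1.

For large $c$, a run is therefore bad with probability at most $m^{-20}$. All depths are $\tilde O(m^{1+\delta})$, so a firing adds $O(m^3)$ to $V$, and $\mathbb E\,V^2=O(m^{10})$. By the Cauchy–Schwarz inequality,
$$\mathbb E[V;\text{good}]\ge\varphi gm/4=m/(8gJ^2).\tag{2}$$
In a good run, a level of a piece is used with total multiplicity at most $2\varphi g^2J\le1$. By (1), the load of a bridge is at most $\varphi\cdot J\cdot2gJ\cdot gh_{uv}=h_{uv}$. So no strip is overused.

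*Consolidating the bridge traffic.* Fix a good run. It may use a bridge many times for tiny amounts, so we reassign this traffic.

A *supply* is the initial stock of an exit port, or the amount that one firing brings to it. A *demand* is the amount that one firing passes through an entry port. Measure both in volume, and discard those that are zero. Let $D$ be the sum of the port lengths over all supplies and demands. A piece that uses port $v$ has at least $d_v$ bricks on it, so $D\le JS_k+\tilde O(m)$.

Introduce a nonnegative variable for each supply and each strictly later demand whose ports are joined by a bridge. Require that every demand is met exactly, no supply is overdrawn, and no bridge carries more than its height. The run gives a feasible point, by charging each withdrawal to earlier supplies.

The system separates according to port length. In each subsystem, replace our point by a random vertex of the polytope whose mean is that point. At a vertex, the number of positive variables is at most the number of supplies and demands plus the number of fully loaded bridges.

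Consider a bridge of height $h$, size $z$ and port length $d$, which now has load $x$ from $j\ge1$ positive variables. Choose a cyclic interval of its levels of length $x$, with a uniformly random start. Cut it into slices for the $j$ variables, with one more cut if it wraps around. Each brick of a slice either begins inside the slice or contains its lowest level. So the expected total size of these slices is at most
$$zx/h+2j\min(z,d).$$
For a fully loaded bridge, charge one of its $j$ variables to $z=zx/h$. Summing over the bridges then gives at most $3\sum zx/h+2D$. The reassignment preserves expected loads, so
$$\mathbb E\Bigl[\sum zx/h;\ \text{good}\Bigr]\le\varphi gS\le S/g.$$
It also preserves expected volume, so (2) still holds.

*The plan.* For each firing in order, run the bridge slices that serve its demands. Then run the piece with its multiplicities, which takes one step per brick. The resulting vector $f$ never exceeds $W$.

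At every moment, $\partial f$ is the current distribution of the stock minus its initial distribution. By property 5, the excess is at most $\varphi\cdot O(m\log m/g)\le m/g^3$.

Finally, cancel cycles in $W-f$ to obtain an acyclic flow $f'$ with $0\le f'\le W-f$ and $\partial f'=-\partial f$. Add its edges in topological order of their tails. This takes at most $m$ steps. It only advances the existing excess along paths, so the excess bound persists. The result $F=f+f'$ is a circulation.

We have shown that $\mathbb E[N+m;\text{good}]=\tilde O(m^{1+\delta})$. Comparing this with (2), some good outcome has $N+m\le\tilde O(gm^\delta)|F|$, as required. □

**THEOREM 5.3.** *Fix $\varepsilon>0$. Every request with $T\ge M\ge Cm$ has a schedule with $Q\le M$ and $O(m^\varepsilon(mL^{1/3}+L))$ messages.*

PROOF. Take $W$ from Lemma 3.1, and enlarge $m$ by a constant factor so that the assumptions of §4 hold. Let $\mu=M/12$ and $\delta=\min(1,\varepsilon/2)$.

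Suppose $|W|\le\mu m^{3/2}$, and let $g=\max(2,\lceil(|W|/\mu)^{1/3}\rceil)$. The statement of Lemma 5.2 is invariant under scaling. Apply it repeatedly to the remaining circulation until the volume is at most $\mu$, and then finish with one step per edge. The excess never exceeds $\mu$.

Each application removes a fraction of the volume that is bounded below, so the procedure ends. These fractions sum to at most $1+\ln m^{3/2}$. So the plan has $\tilde O(gm^{1+\delta})=O(m^{1+\varepsilon}L^{1/3})$ steps.

If $|W|>\mu m^{3/2}$, divide $W$ into $O(L/m^{3/2})$ equal parts, each of volume at most $\mu m^{3/2}$. Each takes $\tilde O(m^{3/2+\delta})$ steps, for a total of $O(m^\varepsilon L)$. In both cases Lemma 3.1 gives the schedule. □

## 6. CONCLUSION

Suppose $M\ge Cm$, and the parked volume is limited to $c'M$ for a fixed $c'\ge1$. Theorems 2.2 and 5.3, together with the trivial bound $L$, show that the worst-case number of messages is $mL^{1/3}+L$, up to a factor $O(m^\varepsilon)$ for every $\varepsilon>0$. Without the limit, $O(m\log m+L)$ messages suffice. So no refinement of the algorithms of [6] that keeps $O(M)$ data parked can avoid a polynomial loss in messages.

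Our upper bounds use one message per phase, and we have not analyzed the time needed to compute the schedules. We do not know whether the bound of Theorem 5.3 can be attained in $O(L)$ phases, or whether its factor $m^\varepsilon$ can be made polylogarithmic.
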